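# Convergence Rates for Learning Linear Operators with an Unknown Eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian learning of a possibly unbounded self-adjoint operator from noisy evaluations at Gaussian inputs. De Hoop, Kovachki, Nelsen, and Stuart obtained posterior convergence rates under distribution shift when the eigenvectors of the operator are given. We remove this knowledge for operators that commute with the unknown input covariance. Our prior is Gaussian and conjugate, and it penalizes the commutator with the sample covariance. Under a standard eigenvalue spacing condition, it attains the known-eigenbasis rate whenever the smoothness exponents of the inputs and the operator sum to at least one half. Below this threshold, and for clustered spectra, we identify a different minimax rate and show that the posterior attains it. The bounds match up to constants, apart from one logarithm in one borderline case. We also prove that diagonalizing in a basis estimated from the inputs is polynomially suboptimal below the threshold, and that uniformly consistent estimation is impossible if commutation is dropped.

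**Key words.** operator regression, unknown eigenbasis, posterior contraction, minimax rates, sample covariance operators

**AMS subject classifications.** 62G20, 62C10, 62C20, 60B20

## 1. Introduction

The amount of data needed to learn an operator depends on what is known about its structure. Let $H$ be a real, separable, infinite-dimensional Hilbert space. We consider the recovery of a self-adjoint operator $L^\dagger$ on $H$ from

$$y_n=L^\dagger x_n+\gamma\xi_n,\qquad n\in\{1,\dots,N\},\tag{1.1}$$

where the inputs have law $\mathcal N(0,\mathcal C)$ and the $\xi_n$ are white noises.

De Hoop, Kovachki, Nelsen, and Stuart [5] analyzed (1.1) when an eigenbasis of $L^\dagger$ is available, building on [10]. Suppose that the eigenvalues of $L^\dagger$ have Sobolev regularity $s$, and that the training, test, and prior variances in this basis behave like $j^{-2\alpha}$, $j^{-2\alpha'}$, and $j^{-2p}$. Their main result [5, Theorem 3.1] bounds the test error of the posterior by

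$$o\big(N^{-\frac{\alpha'+s}{\alpha+p}}\big)+\begin{cases}O\big(N^{-(1-\frac{\alpha+1/2-\alpha'}{\alpha+p})}\big),&\alpha'<\alpha+1/2,\\ O(N^{-1}\log N),&\alpha'=\alpha+1/2,\\ O(N^{-1}),&\alpha'>\alpha+1/2.\end{cases}\tag{1.2}$$

We use the numbering of the August 2021 version, where $(\alpha,\alpha',p)$ is written $(\alpha_1,\alpha_0,\alpha_3)$. A motivating case in [5], and the setting of its diagonal experiments, is that $L^\dagger$ commutes with $\mathcal C$. The eigenvectors can then be estimated by principal component analysis (PCA). The effect of doing so is left open in [5, Section 6]. This leads to the question addressed here:

*How much accuracy is lost when the eigenbasis must be learned from the same $N$ samples?*

Later work treats non-diagonal operators. Mollenhauer, Mücke, and Sullivan [13] study spectral regularization. Jin, Lu, Blanchet, and Ying [9] and Chen and Sanz-Alonso [4] obtain minimax rates between Sobolev scales, and [3] treats pseudo-differential operators. Chen, Li, and Sanz-Alonso [2] prove adaptive posterior contraction with a prior built in the Fourier basis, and Reinhardt and Zech [14] analyze Gaussian priors on nonlinear operators. These results use smoothness or a prescribed representation of the operator. They do not exploit diagonality in an unknown basis, and so do not yield (1.2) in that setting.

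In functional data analysis, PCA estimators have been studied under eigenvalue spacing conditions [6, 8], and consistency is known for diagonal estimators with empirical singular vectors [16]. Commutation with an estimated covariance has been used as a constraint in graph filter identification [15], and priors that depend on the design go back to Zellner [20]. Our prior combines these last two ideas. Its shape is suggested by the Cauchy-type formula for overlaps of sample and population eigenvectors in proportional dimensions [1, 12]. The proofs use the leave-one-out resolvent method [17], an eigenvalue density bound in the spirit of Wegner [19], and hypercube arguments of Assouad–Fano type [18].

### 1.1. Our Contributions

(i) We construct a conjugate posterior that uses no knowledge of the eigenvectors, and we bound its test error nonasymptotically (Theorem 3.1). For regularly spaced covariance spectra and $\alpha+p\ge1$, it satisfies (1.2) unchanged (Corollary 3.2).

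(ii) We determine the minimax exponent for every degree of eigenvalue clustering and show that the posterior attains it (Corollary 3.3 and Theorem 3.4). For regularly spaced spectra there is a transition at $\alpha+s=1/2$.

(iii) We show that below the transition no estimator that is diagonal in a basis computed from the inputs can have the optimal in-distribution rate (Theorem 3.5).

(iv) We show that commutation, which [5] does not need, cannot simply be omitted once the basis is unknown (Proposition 3.6).

Section 2 describes the model and the posterior. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. Appendix A contains the proofs, and Appendix B the supporting lemmas.

## 2. Problem Formulation

### 2.1. Preliminaries

We write $(a\otimes b)c=\langle b,c\rangle a$ and $\|\ell\|_s^2=\sum_i i^{2s}\ell_i^2$. The test error of an estimator $\hat L$ under a probability measure $\nu'$ on $H$ is

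$$\mathbb E\|L^\dagger-\hat L\|_{\nu'}^2,\qquad\text{where}\qquad \|T\|_{\nu'}^2:=\int\|Tx\|^2\,\nu'(dx).$$

The expectation covers the data and any posterior sampling. We write $X=(x_1,\dots,x_N)$ and $Y=(y_1,\dots,y_N)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed scalar parameters of the model and prior. They never depend on $N$, the truncation level, a running index, or the eigenbasis.

### 2.2. Theorem Setting

**Assumption 2.1.** Fix $\alpha,\alpha'>1/2$, $s>-(\alpha\wedge\alpha')$, $\kappa\in[0,1]$, $A,A'\ge1$, and $\gamma>0$.

(i) The $x_n\sim\mathcal N(0,\mathcal C)$ and the standard Gaussian white noises $\xi_n$ in (1.1) are mutually independent.

(ii) For some unknown orthonormal basis $\{\varphi_i\}$,
$$\mathcal C=\sum_i\mu_i\,\varphi_i\otimes\varphi_i,\qquad L^\dagger=\sum_i\ell_i\,\varphi_i\otimes\varphi_i,\qquad\|\ell\|_s<\infty.$$

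(iii) The $\mu_i$ are nonincreasing, $A^{-1}i^{-2\alpha}\le\mu_i\le Ai^{-2\alpha}$, and
$$\#\{k:|\mu_k-\mu_i|\le h\mu_i\}\le A(hi+i^\kappa)\qquad\text{for all }i\ge1,\ 0<h\le\tfrac12.\tag{2.1}$$

(iv) The test measure satisfies $\int\langle x,\varphi_i\rangle^2\,\nu'(dx)\le A'i^{-2\alpha'}$ for all $i$.

*Remark 2.2.* Condition (2.1) allows clusters of about $i^\kappa$ eigenvalues near $\mu_i$. For suitable $A$, it holds with $\kappa=0$ under the usual condition $\mu_i-\mu_{i+1}\gtrsim i^{-2\alpha-1}$ of [6]. It holds with $\kappa=1-1/d$ for Matérn covariances on a closed $d$-dimensional manifold, by Weyl's law with sharp remainder [7]. For $\kappa=1$ it places no restriction on the spacing. The test measure need not be Gaussian, and its covariance need not commute with $\mathcal C$. ◊

### 2.3. Posterior Characterization

Almost surely, $\hat{\mathcal C}=N^{-1}\sum_nx_n\otimes x_n$ has $N$ distinct positive eigenvalues $\hat\mu_1>\dots>\hat\mu_N$. Let $\hat\varphi_k$ be corresponding unit eigenvectors. They lie in the span of the inputs, and hence in the domain of $L^\dagger$.

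Choose variances $\sigma_j^2\asymp j^{-2p}$, a truncation level $J\le N$, and a bandwidth exponent $\rho\in[0,1]$. Put $\delta_j=j^{\rho-1}$. Given $X$, the prior is the law of

$$L=\sum_{j\le J}\sum_{k\le N}\mathsf L_{jk}\,\hat\varphi_j\otimes\hat\varphi_k,$$

where the $\mathsf L_{jk}\sim\mathcal N(0,\sigma_{jk}^2)$ are independent and

$$\frac1{\sigma_{jk}^2}=\frac{\hat\mu_k}{\hat\mu_j\sigma_j^2}+\Big(\frac1{\sigma_j^2}+\frac{N\hat\mu_j}{\gamma^2}\Big)\frac{(\hat\mu_j-\hat\mu_k)^2}{\delta_j^2\hat\mu_j^2}.\tag{2.2}$$

On the diagonal, $\sigma_{jj}=\sigma_j$, as in [5]. The second term penalizes the commutator $\hat{\mathcal C}L-L\hat{\mathcal C}$, whose entries are $(\hat\mu_j-\hat\mu_k)\mathsf L_{jk}$. Draws have finite rank and need not be self-adjoint. Define

$$\tau_j=\frac{N\hat\mu_j\sigma_j^2}{\gamma^2+N\hat\mu_j\sigma_j^2},\qquad f_j(\lambda)=\frac{\delta_j^2\hat\mu_j\lambda}{\delta_j^2\hat\mu_j\lambda+(\lambda-\hat\mu_j)^2},\qquad\psi_{jk}=\tau_jf_j(\hat\mu_k).$$

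**Proposition 2.3.** *Let $S_{jk}=(N\hat\mu_k)^{-1}\sum_n\langle y_n,\hat\varphi_j\rangle\langle x_n,\hat\varphi_k\rangle$. Under the posterior, the coefficients are independent and*
$$\mathsf L_{jk}\sim\mathcal N\Big(\psi_{jk}S_{jk},\ \frac{\gamma^2\psi_{jk}}{N\hat\mu_k}\Big).$$
*Under (1.1) and given $X$, the $S_{jk}$ are independent Gaussians with means $\langle\hat\varphi_j,L^\dagger\hat\varphi_k\rangle$ and variances $\gamma^2/(N\hat\mu_k)$.*

*Proof.* The log likelihood is $N\gamma^{-2}\sum_{j,k}\hat\mu_k(\mathsf L_{jk}S_{jk}-\mathsf L_{jk}^2/2)$. By (2.2), $1+\gamma^2/(N\hat\mu_k\sigma_{jk}^2)=1/\psi_{jk}$, so completing the square gives the first claim. The second follows from $\sum_n\langle x_n,\hat\varphi_k\rangle x_n=N\hat\mu_k\hat\varphi_k$. ∎

We denote a posterior sample by $L^{(N)}$ and the posterior mean by $\bar L^{(N)}$.

## 3. Convergence Theory

### 3.1. Upper Bounds

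**Theorem 3.1.** *Let Assumption 2.1 hold, let $\rho\in[\kappa,1]$, and let $(\alpha\wedge\alpha')+p>(1+\rho)/2$. There is $c_0\in(0,1/2]$, depending only on $A$ and $\alpha$, such that whenever $1\le J^{2-\rho}\le c_0N$,*

$$\mathbb E\|L^\dagger-L^{(N)}\|_{\nu'}^2\lesssim\|\ell\|_s^2\Big(N^{-\frac{\alpha'+s}{\alpha+p}}+J^{-2(\alpha'+s)}+N^{-1}\Big)+v_N,\tag{3.1}$$

*where*

$$v_N=\begin{cases}N^{-(1-\frac{\alpha+(1+\rho)/2-\alpha'}{\alpha+p})},&\alpha'<\alpha+(1+\rho)/2,\\ N^{-1}\log N,&\alpha'=\alpha+(1+\rho)/2,\\ N^{-1},&\alpha'>\alpha+(1+\rho)/2.\end{cases}$$

*The bound also holds for $\bar L^{(N)}$.*

By Markov's inequality, the square root of the right side of (3.1) is a posterior contraction rate in $\|\cdot\|_{\nu'}$. For $\rho=0$, the restrictions on $s$ and $p$ are those of [5, Assumption 2.14].

**Corollary 3.2 (Known-Basis Rates Without the Basis).** *In Theorem 3.1, take $\kappa=\rho=0$ and $J=\lfloor\sqrt{c_0N}\rfloor$. If $\alpha+p\ge1$, then the test errors of $L^{(N)}$ and $\bar L^{(N)}$ are bounded by (1.2) as $N\to\infty$.*

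To optimize (3.1), define

$$\rho_*=\max\Big\{\kappa,\ \frac12-\alpha-s\Big\},\qquad\varepsilon_N^2(\rho)=\begin{cases}N^{-\frac{2(\alpha'+s)}{2(\alpha+s)+1+\rho}},&\alpha'<\alpha+(1+\rho)/2,\\ N^{-1}\log N,&\alpha'=\alpha+(1+\rho)/2,\\ N^{-1},&\alpha'>\alpha+(1+\rho)/2.\end{cases}$$

The best rate given by (1.2) is $\varepsilon_N^2(0)$.

**Corollary 3.3.** *Let Assumption 2.1 hold. With $\rho=\rho_*$, $p=s+(1+\rho_*)/2$, and $J=\lfloor(c_0N)^{1/(2-\rho_*)}\rfloor\ge1$, the test errors of $L^{(N)}$ and $\bar L^{(N)}$ are at most $C(1+\|\ell\|_s^2)\,\varepsilon_N^2(\rho_*)$.*

### 3.2. Lower Bounds

Fix $r>0$. Let $\mathscr P$ be the set of pairs $(\mathcal C,L^\dagger)$ that satisfy Assumption 2.1(ii)–(iii) with $\|\ell\|_s\le r$, where $A$ exceeds a constant depending only on $\alpha$. For each pair take $\nu'=\mathcal N(0,\mathcal C^{\alpha'/\alpha})$. The minimax risk over all estimators is

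$$\mathcal R_N=\inf_{\hat L}\sup_{\mathscr P}\mathbb E\|L^\dagger-\hat L\|_{\nu'}^2.$$

**Theorem 3.4 (Minimax Rate).** *For all sufficiently large $N$,*
$$\mathcal R_N\asymp\varepsilon_N^2(\rho_*),$$
*except possibly when both $\rho_*>\kappa$ and $\alpha'=\alpha+(1+\rho_*)/2$. In that case, $N^{-1}\lesssim\mathcal R_N\lesssim N^{-1}\log N$.*

The next result covers every method that runs PCA on the inputs and then estimates eigenvalues only.

**Theorem 3.5 (Diagonal Estimators).** *Let $\hat L=\sum_k\hat\ell_k\,\hat e_k\otimes\hat e_k$, where the orthonormal basis $\{\hat e_k\}$ is a function of $X$ and the real numbers $\hat\ell_k$ are functions of $(X,Y)$. Then*
$$\sup_{\mathscr P}\mathbb E\|L^\dagger-\hat L\|_{\nu'}^2\gtrsim N^{-(\alpha'+s)}.$$

In [5], the eigenbasis of $L^\dagger$ is linked to the training and test covariances $\mathcal C,\mathcal C'$ by

$$\langle\varphi_j,\mathcal C\varphi_j\rangle\asymp j^{-2\alpha},\qquad\langle\varphi_j,\mathcal C'\varphi_j\rangle\asymp j^{-2\alpha'}.\tag{3.2}$$

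With an unknown basis this is insufficient, even if both covariances are known.

**Proposition 3.6.** *Let $\mathcal C=\sum_kk^{-2\alpha}e_k\otimes e_k$ and $\mathcal C'=\sum_kk^{-2\alpha'}e_k\otimes e_k$ for an orthonormal basis $\{e_k\}$, and let $\nu'=\mathcal N(0,\mathcal C')$. There is a family of self-adjoint rank-two operators with $\|\ell\|_s=r$, whose eigenbases satisfy (3.2) with common constants, on which the minimax test error is at least $r^2/(2+2\cdot4^s)$ for every $N$.*

## 4. Discussion

For $\kappa=0$ and $\alpha'<\alpha+1/2$, Theorem 3.4 reads

$$\mathcal R_N\asymp\begin{cases}N^{-\frac{2(\alpha'+s)}{2(\alpha+s)+1}},&\alpha+s\ge1/2,\\[2pt] N^{-\frac{4(\alpha'+s)}{2(\alpha+s)+3}},&\alpha+s<1/2.\end{cases}$$

In this range, knowing the eigenbasis improves the rate exactly when $\alpha+s<1/2$. The examples in [5, Tables 1–3], including the Laplacian, all satisfy the hypotheses of Corollary 3.2. Every theoretical rate in those tables is therefore attainable without the sine basis.

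The threshold has an informal explanation. Near index $j$, the inputs carry little information about rotations among roughly $j^2/N$ consecutive eigenvectors, so individual eigenvectors are resolved only for $j\lesssim\sqrt N$. The optimal known-basis estimator uses indices up to $N^{1/(2\alpha+2s+1)}$. These are all resolved when $\alpha+s\ge1/2$. Otherwise the outputs must help to identify the eigenvectors, which is the role of the off-diagonal coefficients in (2.2).

Theorem 3.5 shows that this use of the outputs is necessary. For example, let $\kappa=0$, $\alpha'=\alpha$, and $\alpha+s=1/4$. The rate is $N^{-1/3}$ with a known basis and $N^{-2/7}$ with an unknown one. Diagonalizing after PCA gives at best $N^{-1/4}$.

Clustering has a separate cost, because a commuting operator is unrestricted within each eigenspace of $\mathcal C$. With no spacing condition ($\kappa=1$), the minimax rate is $N^{-(\alpha'+s)/(\alpha+s+1)}$ for $\alpha'<\alpha+1$.

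## 5. Conclusion

For operators that commute with the input covariance, a conjugate Gaussian prior learns eigenvectors and eigenvalues together with the minimax exponent. Three matters remain open. Our proofs use Gaussian inputs, whereas the journal version of [5] permits more general designs. The optimal $p$ and $\rho$ depend on smoothness parameters, and we have not treated adaptation. Finally, Theorem 3.4 leaves a logarithmic gap in one borderline case.

## Appendix A. Proofs of Main Results

Put $\vartheta_i^2=i^{-2\alpha'}$ and $u=2(\alpha+p)$. We complexify $H$ and, for $\operatorname{Im}z>0$, set

$$G=(\hat{\mathcal C}-z)^{-1},\qquad F=\hat{\mathcal C}G=\mathrm{Id}+zG,\qquad D=\sum_{k\le N}\frac{\hat\mu_k\operatorname{Im}z}{|\hat\mu_k-z|^2},$$

$$t=|z|^{-1/(2\alpha)},\qquad\delta=\frac{\operatorname{Im}z}{|z|}.$$

The entries $F_{ik}=F_{ki}$ and $G_{ik}$ refer to the true basis $\{\varphi_i\}$. With a constant $c_1$ fixed in Lemma B.1, let

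$$\Omega=\Big\{z:\ \operatorname{Re}z>0,\ \ \tfrac14\mu_J\le|z|\le3\mu_1,\ \ c_1^{-1}t^{\rho-1}\le\delta\le c_1t^{\rho-1}\Big\}.$$

Let $d\mathsf A$ be area measure divided by $|z|^2$. On $\Omega$ we have $c\le t\le CJ$. Polar coordinates give, for any function $g\ge0$,

$$\int_\Omega g(t)\,d\mathsf A\lesssim\int_c^{CJ}g(t)\,t^{\rho-1}\,\frac{dt}t.\tag{A.1}$$

Define $\theta_j\in(0,\pi/3]$ by $2\sin(\theta_j/2)=\delta_j$, and put $z_j=\hat\mu_je^{\mathrm i\theta_j}$. Then $\frac{\sqrt3}2\delta_j\le\sin\theta_j\le\delta_j$ and

$$f_j(\lambda)=\frac{\delta_j^2\hat\mu_j\lambda}{|\lambda-z_j|^2}=\frac{\delta_j^2}{\sin\theta_j}\operatorname{Im}\frac{\lambda}{\lambda-z_j}.\tag{A.2}$$

Let $\mathbb D_j$ be the disk with center $z_j$ and radius $\frac12\operatorname{Im}z_j$. For any scalar or $H$-valued function $U$ that is holomorphic on the upper half-plane, the mean value inequality gives

$$\delta_j^2\|U(z_j)\|^2\lesssim\int_{\mathbb D_j}\|U\|^2\,d\mathsf A.\tag{A.3}$$

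This lets us replace the random points $z_j$ by the deterministic region $\Omega$. Below, $\mathcal E$ is the event of Lemma B.1.

**Proof of Theorem 3.1.** By Jensen's inequality it suffices to treat $\Delta=L^{(N)}-L^\dagger$.

*Step 1: reduction.* Apply the reflection $O_i=\mathrm{Id}-2\varphi_i\otimes\varphi_i$ to all inputs and outputs. This preserves the law of the data and conjugates the posterior by $O_i$. Hence $\Delta$ and $O_i\Delta O_i$ have the same law, and $\mathbb E\langle\Delta\varphi_i,\Delta\varphi_k\rangle=0$ for $i\ne k$. The required integrability follows from the bounds below.

By Assumption 2.1(iv), $\nu'$-almost every $x$ lies in the domain of $L^\dagger$. Expanding $x$ in $\{\varphi_i\}$ and using Fatou's lemma gives

$$\mathbb E\|\Delta\|_{\nu'}^2\le A'\sum_i\vartheta_i^2\,\mathbb E\|\Delta\varphi_i\|^2.$$

Let $M=\mathbb E[L^{(N)}\mid X]$. By Proposition 2.3, the coefficients of $L^{(N)}-M$ are independent given $X$, with variances at most $2\gamma^2\psi_{jk}/(N\hat\mu_k)$. By (A.2), it follows that $\mathbb E\|\Delta\|_{\nu'}^2\lesssim\mathbb E\mathcal I_1+\mathbb E\mathcal I_2$, where

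$$\mathcal I_1=\sum_i\vartheta_i^2\|(M-L^\dagger)\varphi_i\|^2,\qquad\mathcal I_2=\frac1N\sum_{j\le J}\tau_j\delta_j^2\hat\mu_j\sum_i\vartheta_i^2\|G(z_j)\varphi_i\|^2.$$

Put $T=\sum_{j\le J}\tau_j\,\hat\varphi_j\otimes\hat\varphi_j$. Since $f_j(\hat\mu_j)=1$ and $f_j(0)=0$,

$$(M-L^\dagger)\varphi_i=\eta_i-\ell_i(\mathrm{Id}-T)\varphi_i,\qquad\eta_i:=\sum_{j\le J}\tau_j\big\langle\hat\varphi_j,(L^\dagger-\ell_i)f_j(\hat{\mathcal C})\varphi_i\big\rangle\hat\varphi_j.\tag{A.4}$$

*Step 2: bias from the commutator penalty.* The function $z\mapsto(L^\dagger-\ell_i)F(z)\varphi_i$ is holomorphic, because $F(z)$ has range in the span of the inputs. Use (A.2), and apply (A.3) to the $\hat\varphi_j$-coordinate of this function. On $\mathcal E$ we may enlarge each $\mathbb D_j$ to $\Omega$. Bessel's inequality in $j$ then gives

$$\|\eta_i\|^2\lesssim\int_\Omega\|(L^\dagger-\ell_i)F\varphi_i\|^2\,d\mathsf A=\sum_{k\ne i}(\ell_k-\ell_i)^2\int_\Omega|F_{ik}|^2\,d\mathsf A.$$

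By symmetry of $F$ and Lemma B.5(a),

$$\begin{aligned}\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_i\vartheta_i^2\|\eta_i\|^2\Big]&\lesssim\sum_i\ell_i^2\sum_{k\ne i}(\vartheta_i^2+\vartheta_k^2)\int_\Omega\mathbb E\big[\mathbb 1_{\mathcal E}|F_{ik}|^2\big]\,d\mathsf A\\&\lesssim\|\ell\|_s^2\big(N^{-1}+J^{-2(\alpha'+s)}\big).\end{aligned}\tag{A.5}$$

*Step 3: bias from shrinkage.* Suppose that $\mu_i\ge3\mu_J$, and work on $\mathcal E$. Let $P$ be the spectral projection of $\hat{\mathcal C}$ for $[0,\mu_i/2]$. If $\hat\mu_k>\mu_i/2$, then Lemma B.1(b) gives $k<J$ and $k\lesssim i$, so $1-\tau_k\lesssim i^u/N$. Therefore

$$\|(\mathrm{Id}-T)\varphi_i\|^2\lesssim(1\wedge i^u/N)^2+\|P\varphi_i\|^2.$$

Lemma B.1(b) also gives $\|P(\mathcal C+\mu_i)P\|\le2\mu_i$. Hence

$$\|P\varphi_i\|^2\le\frac4{\mu_i^2}\|P(\hat{\mathcal C}-\mu_i)\varphi_i\|^2\le\frac8{\mu_i}\big\|(\mathcal C+\mu_i)^{-1/2}(\hat{\mathcal C}-\mathcal C)\varphi_i\big\|^2.$$

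The expectation of the right side is at most $16N^{-1}\sum_k\mu_k/(\mu_k+\mu_i)\lesssim i/N$. If instead $\mu_i<3\mu_J$, then $i\gtrsim J$, and we use $\|\mathrm{Id}-T\|\le1$. Since $J\le N$, the two cases yield

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_i\vartheta_i^2\ell_i^2\|(\mathrm{Id}-T)\varphi_i\|^2\Big]\lesssim\|\ell\|_s^2\Big(N^{-\frac{\alpha'+s}{\alpha+p}}+J^{-2(\alpha'+s)}+N^{-1}\Big).\tag{A.6}$$

*Step 4: variance and posterior spread.* If $z\in\mathbb D_j$, then the $j$th summand of $D(z)$ is at least $c/\delta$. Thus $z$ belongs to at most $C\delta D(z)$ of the disks. On $\mathcal E$ we also have $\tau_j\lesssim1\wedge Nt^{-u}$ for $z\in\mathbb D_j$. By (A.3),

$$\mathbb E[\mathbb 1_{\mathcal E}\mathcal I_2]\lesssim\frac1N\int_\Omega(1\wedge Nt^{-u})\,\delta|z|\ \mathbb E\Big[\mathbb 1_{\mathcal E}D\sum_i\vartheta_i^2\|G\varphi_i\|^2\Big]d\mathsf A.$$

Lemma B.5(b) and (A.1) bound this by a constant times

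$$\frac1N\int_c^\infty(1\wedge Nt^{-u})\Big[t^{1+\rho+2\alpha-2\alpha'}+\Big(t^{2\rho-1-2\alpha}+\frac{t^{1+\rho}}N\Big)\log(2+t)\Big]\frac{dt}t.$$

The terms with a logarithm contribute $O(N^{-1})$, because $2\rho-1<2\alpha$ and $u>1+\rho$. The first term is integrable because $2(\alpha'+p)>1+\rho$. Splitting its integral at $t=N^{1/u}$ gives $\mathbb E[\mathbb 1_{\mathcal E}\mathcal I_2]\lesssim v_N$.

*Step 5: the complement of $\mathcal E$.* We always have $\tau_j\le N\hat\mu_j\sigma_j^2/\gamma^2$ and $\|G(z_j)\|\lesssim(\delta_j\hat\mu_j)^{-1}$. It follows that $\mathcal I_2\lesssim\sum_{j\le J}\sigma_j^2\lesssim N^C$ and $\psi_{jk}^2\le\psi_{jk}\lesssim N\sigma_j^2\hat\mu_k$. The latter bound gives

$$\|M\|_{\mathrm{HS}}^2\lesssim\max_{j\le J}\sigma_j^2\ \sum_n\|L^\dagger x_n\|^2.$$

Since $\sum_i\vartheta_i^2<\infty$ and the $L^\dagger x_n$ are Gaussian, $(\mathbb E\mathcal I_1^2)^{1/2}\lesssim N^C\|\ell\|_s^2$. Now $\mathbb P(\mathcal E^c)\le e^{-cN}$, so Cauchy–Schwarz shows that $\mathcal E^c$ contributes $O(\|\ell\|_s^2/N)$ to $\mathbb E\mathcal I_1$ and $O(1/N)$ to $\mathbb E\mathcal I_2$.

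Together with (A.4)–(A.6) and Step 4, this bounds $\mathbb E\mathcal I_1$ by the first term of (3.1) and $\mathbb E\mathcal I_2$ by the second, up to constants. ∎

**Proof of Corollary 3.2.** Since $\alpha+p\ge1$, we have $J^{-2(\alpha'+s)}\lesssim N^{-(\alpha'+s)/(\alpha+p)}$. It remains to replace $O$ by $o$ in the bias.

The quantity $(\mathbb E\mathcal I_1)^{1/2}$ is a seminorm in $\ell$ whose definition does not involve $s$. Split $\ell$ into a finitely supported head and a tail. Applying the bias bound with a sufficiently large smoothness exponent shows that the head contributes $O(N^{-1})$. The tail contributes at most $C\|\ell^{\rm tail}\|_s^2(N^{-(\alpha'+s)/(\alpha+p)}+N^{-1})$, and $\|\ell^{\rm tail}\|_s$ can be made arbitrarily small. ∎

**Proof of Corollary 3.3.** The condition on $p$ in Theorem 3.1 reduces to $s>-(\alpha\wedge\alpha')$, and $v_N=\varepsilon_N^2(\rho_*)$. The inequality $\rho_*\ge1/2-\alpha-s$ is equivalent to $2-\rho_*\le2(\alpha+p)$. Hence $J^{-2(\alpha'+s)}\lesssim N^{-(\alpha'+s)/(\alpha+p)}\lesssim\varepsilon_N^2(\rho_*)$. ∎

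**Proof of Theorem 3.4.** Corollary 3.3 gives the upper bound. For the lower bound we apply Lemma B.6 twice.

First, divide each integer interval $[2^l,2^{l+1})$, $l\ge0$, into consecutive blocks of length $2^{\lfloor\kappa l\rfloor}$. Set $\mu_i=(\min B)^{-2\alpha}$ on each block $B$. Then $\max\{i/2,\,i-i^\kappa\}\le\mu_i^{-1/(2\alpha)}\le i$, which implies Assumption 2.1(iii) for large $A$.

Use all blocks with $2^l\le I:=N^{1/(2\alpha+2s+1+\kappa)}$, with squared amplitude $\beta_q^2=c\,2^{2\alpha l}/N$ at level $l$. Here $h_q=0$, and the sum of $d_q^2$ over level $l$ is of order $2^{l(1+\kappa)}$. Thus (B.8) holds for small $c$, and

$$\mathcal R_N\gtrsim\frac1N\sum_{2^l\le I}2^{l(1+\kappa+2\alpha-2\alpha')}\asymp\varepsilon_N^2(\kappa)\gtrsim N^{-1}.\tag{A.7}$$

Second, suppose that $\alpha+s<1/2$. Take $\mu_i=i^{-2\alpha}$, $I=\lceil N^{2/(2\alpha+2s+3)}\rceil$, and $d=\lfloor c'I^2/N\rfloor$. For large $N$ we have $1\le d\le I/2$. Choose $\lfloor I/d\rfloor$ disjoint blocks of $d$ consecutive indices in $(I,2I]$. Then $h_q\le Cd/I$, so $Nh_q^2\le d/4$ if $c'$ is small.

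Take $\beta_q^2=cI^{2\alpha}/N$. Then $\sum_q\beta_q^2d_q^2\asymp cI^{2\alpha+3}/N^2\asymp cI^{-2s}$, so (B.8) holds for small $c$. Therefore

$$\mathcal R_N\gtrsim I^{-2(\alpha'+s)}\asymp N^{-\frac{4(\alpha'+s)}{2(\alpha+s)+3}}.\tag{A.8}$$

If $\rho_*=\kappa$, use (A.7). If $\rho_*>\kappa$, use (A.8) when $\alpha'<\alpha+(1+\rho_*)/2$ and (A.7) otherwise. ∎

**Proof of Theorem 3.5.** Take $\mu_i=i^{-2\alpha}$, $I=\lceil C\sqrt N\rceil$, and $Q=\lfloor I/2\rfloor$ disjoint pairs of consecutive indices in $(I,2I]$. For large $C$, each pair has $Nh_q^2\le1/2$.

Follow the construction in Lemma B.6, except that on each plane $L^\dagger$ is chosen, independently and with equal probabilities, to be

$$\beta\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{or}\quad\beta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\beta^2=cI^{-2s-1}.$$

For small $c$ the resulting pairs $(\mathcal C,L^\dagger)$ lie in $\mathscr P$. By the input term of (B.9), the mutual information between each choice and $X$ is at most $1/4$. By Fano's inequality, as in that lemma, any randomized guess of a choice from $X$ is wrong with probability at least $1/10$.

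Let $(L',Y')$ be a conditionally independent copy of $(L^\dagger,Y)$ given $X$, and let $\hat L'$ be the estimator computed from $(X,Y')$. On each plane, $L'$ differs from $L^\dagger$ with probability at least $1/10$. When they differ, their commutator on that plane has trace norm $4\beta^2$. Hence

$$\mathbb E\|L^\dagger L'-L'L^\dagger\|_{\rm tr}\ge\tfrac25\beta^2Q.$$

Let $\Pi$ project onto the sum of the planes. We may assume that the risk is finite, so that $\Delta=\hat L\Pi-L^\dagger$ and $\Delta'=\hat L'\Pi-L'$ are Hilbert–Schmidt. The two estimators are diagonal in the same basis, so

$$(L^\dagger+\Delta)^*(L'+\Delta')=(L'+\Delta')^*(L^\dagger+\Delta).$$

Put $e^2=\mathbb E\|\Delta\|_{\rm HS}^2=\mathbb E\|\Delta'\|_{\rm HS}^2$. Expand the identity, bound the trace norm of each product by the product of the Hilbert–Schmidt norms, and use $\|L^\dagger\|_{\rm HS}^2=\|L'\|_{\rm HS}^2=2\beta^2Q$. This gives

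$$\tfrac25\beta^2Q\le4e\sqrt{2\beta^2Q}+2e^2.$$

Thus $e^2\gtrsim\beta^2Q\asymp I^{-2s}$. The average test error is at least $(2I)^{-2\alpha'}e^2\gtrsim N^{-(\alpha'+s)}$. ∎

**Proof of Proposition 3.6.** Let $\beta^2=r^2/(1+4^s)$ and $L_k=\beta(e_1\otimes e_k+e_k\otimes e_1)$ for $k\ge3$. An eigenbasis is given by

$$\varphi_1=\frac{e_1+e_k}{\sqrt2},\quad\varphi_2=\frac{e_1-e_k}{\sqrt2},\quad\varphi_j=e_{j-1}\ \ (3\le j\le k),\quad\varphi_j=e_j\ \ (j>k).$$

It satisfies (3.2) uniformly in $k$, and the eigenvalues are $(\beta,-\beta,0,\dots)$.

The Kullback–Leibler divergence of the data law under $L_k$ from that under the zero operator is at most $N\beta^2/\gamma^2$. Let $k$ be uniform on $\{3,\dots,k_0\}$. By Fano's inequality, the smallest probability of misidentifying $k$ tends to one as $k_0\to\infty$. The loss is at least $\|\hat Le_1-\beta e_k\|^2$, which is at least $\beta^2/2$ whenever the nearest-point rule misidentifies $k$. ∎

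## Appendix B. Supporting Lemmas

Lemmas B.1–B.5 are in the setting of Theorem 3.1.

**Lemma B.1.** *The constants $c_1$ and $c_0$ can be chosen, depending only on $A$ and $\alpha$, so that the following hold for an event $\mathcal E$ that is determined by $X$ and has $\mathbb P(\mathcal E^c)\le e^{-cN}$.*

*(a) Every $z\in\Omega$ satisfies $N\delta^2\ge120$ and $t\le N\delta$.*

*(b) On $\mathcal E$, $\mu_j/2\le\hat\mu_j\le3\mu_j/2$ for $j\le J$, and $\mathcal C+\lambda\preceq\frac43(\hat{\mathcal C}+\lambda)$ for $\lambda\ge\mu_J/4$.*

*(c) On $\mathcal E$, $\mathbb D_j\subset\Omega$ for $j\le J$. Moreover, $|z|\asymp\hat\mu_j$, $t\asymp j$, and $\delta\asymp\delta_j$ on $\mathbb D_j$.*

*(d) On $\mathcal E$, for every $z\in\Omega$, at most $N\delta/5-3$ eigenvalues of $\hat{\mathcal C}$ exceed $|z|/2$.*

*Proof.* We use the following inequality of Koltchinskii and Lounici [11]. Let $\hat\Sigma$ be the sample covariance of $N$ independent centered Gaussian vectors in $H$ with covariance $\Sigma$, and let $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$. For every $x\ge1$, with probability at least $1-e^{-x}$,

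$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\big\{\sqrt{\mathbf r/N},\ \mathbf r/N,\ \sqrt{x/N},\ x/N\big\},$$

where $C$ is universal.

Apply this with $x=cN$ to the vectors $(\mathcal C+\lambda_0)^{-1/2}x_n$, where $\lambda_0=\mu_J/4$. Here $\|\Sigma\|\le1$ and $\mathbf r\lesssim J\le c_0N$. For small $c$ and $c_0$, we obtain an event $\mathcal E$ of the required probability on which

$$\tfrac34(\mathcal C+\lambda_0)\preceq\hat{\mathcal C}+\lambda_0\preceq\tfrac54(\mathcal C+\lambda_0).$$

This and the min–max principle give (b). They also show that, for $z\in\Omega$, $\hat\mu_k>|z|/2$ implies $\mu_k>|z|/5$ and hence $k\le Ct$.

On $\mathbb D_j$ we have $\operatorname{Re}z>0$, $\hat\mu_j/2\le|z|\le3\hat\mu_j/2$, and $\delta_j/4\le\delta\le3\delta_j$. This gives (c) for large $c_1$. Finally, both $N\delta/t$ and $N\delta^2$ are at least $cN/J^{2-\rho}\ge c/c_0$ on $\Omega$. Decreasing $c_0$ gives (a) and (d). ∎

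Now fix $z\in\Omega$. Let $\mathcal S$ be the set of real positive semidefinite $N\times N$ matrices with at most $N\delta/5$ eigenvalues above $|z|/2$. For $K\in\mathcal S$, define

$$R=(K-z)^{-1},\qquad m=\frac{\operatorname{tr}R}N,\qquad D=\operatorname{Im}\operatorname{tr}(KR)=N\operatorname{Im}(zm),$$

$$a_i=|1+\mu_im|^{-2},\qquad b_i=\frac{\mu_i}{|z|}a_i,\qquad\chi_i=\mu_ia_i\operatorname{Im}m.$$

Call an index $i$ *near* if $|z|/6\le\mu_i\le6|z|$, and *far* otherwise. Call a positive function $\Psi$ on $\mathcal S$ *stable* if $\Psi(K)\asymp\Psi(K+ww^\top)$ whenever both matrices lie in $\mathcal S$. A product of two stable functions is stable.

**Lemma B.2.** *On $\mathcal S$ we have $N\operatorname{Im}z\operatorname{Im}m\ge40$, and the functions $a_i$, $b_i$, $\chi_i$, and $D+t$ are stable. For far $i$, $b_i\asymp\min\{i/t,t/i\}^{2\alpha}$. Moreover,*

$$\sum_i\chi_i\lesssim t,\qquad\sum_ib_i\lesssim t^{2-\rho},\qquad\frac{|z|^2}N\operatorname{tr}(R^*R)\lesssim\frac{D+t}t,\tag{B.1}$$

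$$\sum_i\vartheta_i^2a_i\lesssim t^{2-\rho-2\alpha'}+t^{-4\alpha}\log(2+t),\qquad\sum_i\vartheta_i^2b_i\lesssim t^{2-\rho-2\alpha'}+t^{-2\alpha}\log(2+t).\tag{B.2}$$

*Proof.* At least $4N/5$ eigenvalues $\lambda$ of $K$ are at most $|z|/2$. Each satisfies $|z|/2\le|\lambda-z|\le3|z|/2$ and $\operatorname{Re}\frac z{z-\lambda}\ge\frac23$. Each of the others satisfies $|z|/|\lambda-z|\le1/\delta$. Consequently,

$$N\operatorname{Im}z\operatorname{Im}m\ge N\delta^2/3\ge40,\qquad\operatorname{Re}(-zm)\ge\tfrac23\cdot\tfrac45-\tfrac15=\tfrac13,\qquad|zm|\le3.$$

The same splitting gives $|z|^2\operatorname{tr}(R^*R)/N\le4+2D/(N\delta)$. Since $t\le N\delta$, this proves the last bound in (B.1).

By the Sherman–Morrison formula, adding $ww^\top$ changes $\operatorname{tr}R$ by at most $\|Rw\|^2/\operatorname{Im}(w^\top Rw)=1/\operatorname{Im}z$. Thus $m$ changes by at most $\operatorname{Im}m/40$, and $D$ by at most $1/\delta\lesssim t$. Stability follows, because $|1+\mu_im|\ge\mu_i\operatorname{Im}m$.

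Put $\omega=-1/m$ and $\delta'=\operatorname{Im}\omega/|z|$. Then $|z|/3\le|\omega|\le3|z|$ and $a_i=|\omega|^2/|\mu_i-\omega|^2$. Cauchy–Schwarz gives $|m|^2\le\operatorname{Im}m/\operatorname{Im}z$, so $\delta\le\delta'\le3$. For far $i$ we have $|\mu_i-\omega|\asymp\max\{\mu_i,|z|\}$. This gives $a_i\asymp\min\{1,i/t\}^{4\alpha}$ and the stated order of $b_i$.

For near $i$ we have $i\asymp t$ and $b_i\asymp a_i$. Divide the real line into intervals of length $\delta'|z|/36$. By (2.1) with $h=\delta'/6$, each interval contains $\mu_i$ for at most $C(\delta't+t^\kappa)$ near indices. This is $O(\delta't)$, because $\delta't\gtrsim t^\rho$ and $\rho\ge\kappa$. Summing over the intervals according to their distance from $\operatorname{Re}\omega$ gives

$$\sum_{i\text{ near}}a_i\lesssim\sum_{l\in\mathbb Z}\frac{\delta't}{\delta'^2(1+l^2)}\lesssim\frac t{\delta'}.$$

The far $b_i$ sum to $O(t)$, so $\sum_ib_i\lesssim t/\delta'\lesssim t^{2-\rho}$. Since $\chi_i\le9\delta'b_i$, we also get $\sum_i\chi_i\lesssim t$.

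In (B.2), the near indices contribute $O(t^{2-\rho-2\alpha'})$, and the far indices above $t$ contribute $O(t^{1-2\alpha'})$. For the remaining indices, use

$$t^{-v}\sum_{i\le t}i^{v-2\alpha'}\lesssim t^{1-2\alpha'}+t^{-v}\log(2+t)$$

with $v=4\alpha$ and $v=2\alpha$. ∎

**Lemma B.3.** *Fix $K\in\mathcal S$. Let $g\sim\mathcal N(0,I_N)$ and $q=g^\top Rg/N$, and set*

$$Z=\Big(1+\frac{|q-m|}{\operatorname{Im}m}\Big)\Big(1+\frac{\operatorname{Im}m}{\operatorname{Im}q}\Big).$$

*Then $\mathbb EZ^8\le C$, and for every $i$,*

$$Z^{-2}a_i\le|1+\mu_iq|^{-2}\le Z^2a_i,\qquad\operatorname{Im}q\le Z\operatorname{Im}m.\tag{B.3}$$

*Proof.* The triangle inequality and $|1+\mu_iw|\ge\mu_i\operatorname{Im}w$ give (B.3).

Let $\lambda_k$ be the eigenvalues of $K$. Then $q-m=N^{-1}\sum_k(\zeta_k^2-1)/(\lambda_k-z)$ with independent standard Gaussians $\zeta_k$, so

$$\mathbb E|q-m|^2=\frac{2\operatorname{Im}m}{N\operatorname{Im}z}\le(\operatorname{Im}m)^2.$$

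All moments of a Gaussian polynomial of degree two are comparable. Hence $|q-m|/\operatorname{Im}m$ has bounded sixteenth moment.

Next, $V:=\operatorname{Im}q/\operatorname{Im}m=\sum_k\pi_k\zeta_k^2$, where $\sum_k\pi_k=1$ and $0\le\pi_k\le(N\operatorname{Im}z\operatorname{Im}m)^{-1}\le1/40$. By concavity of the logarithm, for $x\ge0$,

$$\mathbb Ee^{-xV}=\prod_k(1+2x\pi_k)^{-1/2}\le(1+x/20)^{-20}.$$

Therefore $\mathbb EV^{-16}=\frac1{15!}\int_0^\infty x^{15}\,\mathbb Ee^{-xV}dx\le C$. Cauchy–Schwarz completes the proof. ∎

We apply these lemmas to the Gram matrix of the inputs. Define $W:H\to\mathbb R^N$ by $Wh=N^{-1/2}(\langle x_n,h\rangle)_{n\le N}$. Its columns are $w_i=W\varphi_i=\sqrt{\mu_i/N}\,g_i$, with independent $g_i\sim\mathcal N(0,I_N)$. From now on,

$$K=WW^*=\sum_iw_iw_i^\top.$$

Then $\hat{\mathcal C}=W^*W$ and $F=W^*RW$, and the two definitions of $D$ agree. A superscript $(i)$ or $(ik)$ means that the indicated columns are set to zero. With $q_i=g_i^\top R^{(i)}g_i/N$, the Sherman–Morrison formula gives

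$$Rw_i=\frac{R^{(i)}w_i}{1+\mu_iq_i},\qquad zG\varphi_i=\frac{W^{(i)*}R^{(i)}w_i-\varphi_i}{1+\mu_iq_i}.\tag{B.4}$$

For $l\in\{0,1,2,3\}$, let $\mathcal G_l$ be the event that $K$ has at most $N\delta/5-3+l$ eigenvalues above $|z|/2$. Thus $\mathcal E\subset\mathcal G_0$ and $\mathcal G_3=\{K\in\mathcal S\}$. Eigenvalue interlacing gives

$$\mathcal G_l\subset\mathcal G_l^{(i)},\qquad\mathcal G_l^{(i)}\subset\mathcal G_{l+1}\quad(l\le2),\qquad\mathcal G_0^{(i)}\subset\mathcal G_0^{(ik)}\subset\mathcal G_2.\tag{B.5}$$

The event $\mathcal G_l^{(i)}$ is independent of $g_i$. On it, $Z_i$ denotes the variable of Lemma B.3 for the pair $(K^{(i)},g_i)$.

**Lemma B.4 (Weighted Eigenvalue Density Bound).** *If $\Psi$ is stable, $l\le2$, and $n\in\{1,2\}$, then*

$$\mathbb E\big[\mathbb 1_{\mathcal G_l}(D+t)^n\Psi\big]\lesssim t^n\,\mathbb E\big[\mathbb 1_{\mathcal G_{l+1}}\Psi\big].$$

*Proof.* On $\mathcal G_l$, equations (B.4) and (B.3) and the stability of $\chi_i$ give

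$$D=\sum_i\operatorname{Im}(w_i^\top Rw_i)=\sum_i\frac{\mu_i\operatorname{Im}q_i}{|1+\mu_iq_i|^2}\lesssim\sum_iZ_i^3\chi_i.$$

Since $Z_i\ge1$ and $\sum_i\chi_i\lesssim t$, Cauchy–Schwarz yields $D^n\lesssim t^{n-1}\sum_iZ_i^6\chi_i$. By stability, (B.5), and integration over $g_i$,

$$\mathbb E[\mathbb 1_{\mathcal G_l}Z_i^6\chi_i\Psi]\lesssim\mathbb E\big[\mathbb 1_{\mathcal G_l^{(i)}}Z_i^6\,(\chi_i\Psi)^{(i)}\big]\lesssim\mathbb E\big[\mathbb 1_{\mathcal G_l^{(i)}}(\chi_i\Psi)^{(i)}\big]\lesssim\mathbb E[\mathbb 1_{\mathcal G_{l+1}}\chi_i\Psi].$$

Sum over $i$ and use $\sum_i\chi_i\lesssim t$ again. ∎

**Lemma B.5 (Resolvent Estimates).** *(a) For every $i$,*

$$\sum_{k\ne i}(\vartheta_i^2+\vartheta_k^2)\int_\Omega\mathbb E\big[\mathbb 1_{\mathcal E}|F_{ik}|^2\big]\,d\mathsf A\lesssim i^{2s}\big(N^{-1}+J^{-2(\alpha'+s)}\big).$$

*(b) For every $z\in\Omega$,*

$$|z|^2\,\mathbb E\Big[\mathbb 1_{\mathcal E}D\sum_i\vartheta_i^2\|G\varphi_i\|^2\Big]\lesssim t\Big[t^{2-\rho-2\alpha'}+\Big(t^{-4\alpha}+\frac{t^{2-\rho-2\alpha}}N\Big)\log(2+t)\Big].$$

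*Proof.* Let $\mathbb E_i$ denote integration over $g_i$. We use the following consequence of Lemma B.3 and Cauchy–Schwarz. On $\mathcal G_3^{(i)}$, every nonnegative quadratic form $\mathcal Q$ in $g_i$ satisfies $\mathbb E_i[Z_i^2\mathcal Q]\lesssim\mathbb E_i\mathcal Q$.

(a) Let $k\ne i$. By (B.4), $F_{ik}=w_i^\top R^{(i)}w_k/(1+\mu_iq_i)$. Hence, on $\mathcal G_0^{(i)}$,

$$\mathbb E_i|F_{ik}|^2\lesssim\frac{\mu_i}N\,a_i^{(i)}\,\|R^{(i)}w_k\|^2.$$

Replace $a_i^{(i)}$ by $a_i^{(ik)}$ using stability, and enlarge the event to $\mathcal G_0^{(ik)}$. Apply the first identity in (B.4) to remove $w_k$ from $K^{(i)}$, and integrate over $g_k$ in the same way. This gives

$$\mathbb E[\mathbb 1_{\mathcal E}|F_{ik}|^2]\lesssim\frac{\mu_i\mu_k}{N^2}\,\mathbb E\Big[\mathbb 1_{\mathcal G_0^{(ik)}}\big(a_ia_k\operatorname{tr}(R^*R)\big)^{(ik)}\Big].$$

By (B.1), stability, (B.5), and Lemma B.4 with $\Psi=b_ib_k$,

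$$\mathbb E[\mathbb 1_{\mathcal E}|F_{ik}|^2]\lesssim\frac1{Nt}\,\mathbb E[\mathbb 1_{\mathcal G_2}(D+t)b_ib_k]\lesssim\frac1N\,\mathbb E[\mathbb 1_{\mathcal G_3}b_ib_k].\tag{B.6}$$

We next show that, for $-2\alpha<v<2\alpha+1-\rho$,

$$\int_\Omega t^v\,\mathbb E[\mathbb 1_{\mathcal G_3}b_i]\,d\mathsf A\lesssim(i\wedge J)^v\,(1\wedge J/i)^{2\alpha}.\tag{B.7}$$

By Lemma B.2 and (A.1), the part of $\Omega$ where $i$ is far contributes at most

$$C\int_c^{CJ}t^{v+\rho-1}\min\{t/i,i/t\}^{2\alpha}\,\frac{dt}t.$$

For $t\le i$, use $t^{\rho-1}\lesssim1$ and $v+2\alpha>0$. The range $t>i$ is empty unless $i\lesssim J$, and there we use $v+\rho-1-2\alpha<0$. Both ranges satisfy (B.7).

The part of $\Omega$ where $i$ is near is also empty unless $i\lesssim J$. On it, $t\asymp i$ and $\operatorname{Im}z\asymp\mu_ii^{\rho-1}$. By stability, the lower bound in (B.3), the inequality $\mathbb E_iZ_i^{-2}\ge(\mathbb E_iZ_i^2)^{-1}\ge c$, and (B.4),

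$$\mathbb E[\mathbb 1_{\mathcal G_3}b_i]\lesssim\mathbb E\big[\mathbb 1_{\mathcal G_3^{(i)}}a_i^{(i)}\big]\lesssim\mathbb E|1+\mu_iq_i|^{-2}=|z|^2\,\mathbb E|G_{ii}|^2.$$

Now $|G_{ii}|^2$ is at most the average of $|\lambda-z|^{-2}$ under the spectral measure of $\hat{\mathcal C}$ at $\varphi_i$. For every real $\lambda$, the area integral of $|\lambda-z|^{-2}$ over a strip $y_1\le\operatorname{Im}z\le y_2$ equals $\pi\log(y_2/y_1)$. Here $y_2/y_1\le C$, so the near part contributes $O(i^v)$. This proves (B.7).

Let $v=\max\{2-\rho-2\alpha',\,\min\{2s,0\}\}$. Both $v$ and $2-\rho$ lie in the range allowed in (B.7). By (B.1) and (B.2), $\sum_k(\vartheta_i^2+\vartheta_k^2)b_k\lesssim\vartheta_i^2t^{2-\rho}+t^v$ on $\mathcal G_3$. Hence, by (B.6) and (B.7), the left side of (a) divided by $i^{2s}$ is at most

$$\frac CN\Big[i^{-2(\alpha'+s)}(i\wedge J)^{2-\rho}+i^{-2s}(i\wedge J)^v(1\wedge J/i)^{2\alpha}\Big].$$

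This decreases in $i$ for $i\ge J$, since $\alpha+s$ and $\alpha'+s$ are positive. For $i\le J$ it is at most $CN^{-1}(1+J^{2-\rho-2(\alpha'+s)})$. The condition $J^{2-\rho}\le N$ gives (a).

(b) By (B.4),

$$|z|^2\|G\varphi_i\|^2=\frac{1+\|W^{(i)*}R^{(i)}w_i\|^2}{|1+\mu_iq_i|^2},\qquad\mathbb E_i\|W^{(i)*}R^{(i)}w_i\|^2=\frac{\mu_i}{|z|}\,\frac{D^{(i)}}{N\delta}.$$

On $\mathcal E$ we have $D\lesssim D^{(i)}+t$. Enlarge $\mathcal E$ to $\mathcal G_0^{(i)}$, integrate over $g_i$, and restore the column using stability and (B.5). Lemma B.4 then gives

$$\begin{aligned}|z|^2\,\mathbb E[\mathbb 1_{\mathcal E}D\|G\varphi_i\|^2]&\lesssim\mathbb E\Big[\mathbb 1_{\mathcal G_1}\Big((D+t)a_i+\frac{(D+t)^2}{N\delta}b_i\Big)\Big]\\&\lesssim t\,\mathbb E\Big[\mathbb 1_{\mathcal G_2}\Big(a_i+\frac t{N\delta}b_i\Big)\Big].\end{aligned}$$

Multiply by $\vartheta_i^2$ and sum, using (B.2) and $t/(N\delta)\asymp t^{2-\rho}/N\lesssim1$. ∎

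**Lemma B.6 (Block Lower Bound).** *Let $\{\mu_i\}$ satisfy Assumption 2.1(iii), and let $B_1,\dots,B_Q$ be disjoint finite sets of indices. Put $d_q=|B_q|$ and $h_q=\max_{B_q}\mu_i/\min_{B_q}\mu_i-1$. Suppose that the amplitudes $\beta_q>0$ and the blocks satisfy*

$$Nh_q^2\le\frac{d_q}4,\qquad N\beta_q^2\max_{B_q}\mu_i\le\frac{\gamma^2}8,\qquad\sum_q\beta_q^2d_q^2\max_{B_q}i^{2s}\le r^2.\tag{B.8}$$

*Then*

$$\mathcal R_N\ge\frac1{20}\sum_q\beta_q^2d_q^2\min_{B_q}\mu_i^{\alpha'/\alpha}.$$

*Proof.* Fix an orthonormal basis $\{e_i\}$, and let $V_q=\operatorname{span}\{e_i:i\in B_q\}$. Let $\Xi_q$ be independent symmetric $d_q\times d_q$ matrices whose entries on and above the diagonal are independent uniform signs. Set $L^\dagger=\beta_q\Xi_q$ on each $V_q$, and $L^\dagger=0$ on the orthogonal complement of these spaces.

Let $\{\varphi_i\}_{i\in B_q}$ be an orthonormal eigenbasis of $\Xi_q$, chosen as a function of $\Xi_q$, and let $\varphi_i=e_i$ for all other $i$. Put $\mathcal C=\sum_i\mu_i\varphi_i\otimes\varphi_i$. Since $\sum_{B_q}\ell_i^2=\beta_q^2d_q^2$, the pair $(\mathcal C,L^\dagger)$ lies in $\mathscr P$.

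The matrix $\Xi_q$ and the $V_q$-components of the data are jointly independent of all other components. Compare the $V_q$-components with a fixed reference law in which the inputs have covariance $(\min_{B_q}\mu_i)I_{d_q}$ and the outputs are pure noise. Mutual information is at most the average Kullback–Leibler divergence to any fixed law. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$, we obtain

$$\mathrm I(\Xi_q;X,Y)\le\frac{Nd_qh_q^2}4+\frac{N\beta_q^2d_q^2\max_{B_q}\mu_i}{2\gamma^2}\le\frac{d_q^2}8.\tag{B.9}$$

The first term comes from the inputs and the second from the outputs.

Given an estimator, guess each of the $d_q(d_q+1)/2$ free signs by the sign of the corresponding matrix entry of $\hat L$. Let $\pi_q$ be the average error probability, and let $\mathsf h$ be the binary entropy in nats. Independence of the signs, Fano's inequality, and concavity give

$$\tfrac12d_q(d_q+1)\big(\log2-\mathsf h(\pi_q)\big)\le d_q^2/8.$$

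Thus $\mathsf h(\pi_q)\ge\log2-1/4>\mathsf h(1/10)$, and so $\pi_q\ge1/10$.

Each wrong sign contributes at least $\beta_q^2$ to the squared Hilbert–Schmidt error on $V_q$. The test covariance leaves $V_q$ invariant and is bounded below there by $\min_{B_q}\mu_i^{\alpha'/\alpha}$. Summing over $q$ proves the lemma. ∎
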